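# Solving Multilevel Quadratic Problems in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sampling is shown to estimate the value of an $n$-dimensional quadratic problem in which a minimizer and a maximizer take turns for $q$ rounds. No convexity is assumed. For every fixed $q$, error $\epsilon n^2$ is achieved with $O(\epsilon^{-2})$ sampled indices over a finite domain and $\tilde O(\epsilon^{-2})$ over a box. The cost of alternation is exponential: for binary variables and small $\epsilon$, the number of indices necessary and sufficient is $2^{\Theta(q)}\epsilon^{-2}$. With one unknown quadratic function and no limit on $q$, the query complexity is $2^{\Theta(1/\epsilon^2)}$. Thus the bound of Hayashi and Yoshida, although loose for minimization, is optimal for multilevel problems.

## 1 Introduction

Many problems in machine learning and operations research nest one optimization inside another. In robust learning, a model is chosen before an adversary perturbs the data. In interdiction, a network is damaged before its user optimizes over it, and protecting the network beforehand adds a third level. Often only the value is needed, for example to measure how much harm an adversary can do.

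For a single level, the value can be estimated in time independent of the dimension. Hayashi and Yoshida [12] considered minimizing

$$p_{n,A,d,b}(v)=\langle v,Av\rangle+n\langle v,\mathrm{diag}(d)v\rangle+n\langle b,v\rangle .$$

Using graph limit theory, they showed that $2^{O(1/\epsilon^2)}$ random indices give error $O(\epsilon n^2)$ when the entries and solutions are bounded. For max cut and dense constraint satisfaction problems, the optimal sample size is now known to be $\Theta(\epsilon^{-2})$ [4, 6].

These sharp results cannot simply be applied level by level. Once the inner player has optimized, the outer player faces a function that is no longer quadratic and may be neither convex nor concave. Moreover, a diagonal term couples the players' decisions at each index. Even the usually easy inequality, obtained by restricting an optimal solution to the sample, needs a new argument, because the opponent then re-optimizes.

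**Our contributions:** Let $X\subseteq[-1,1]^w$ be nonempty and compact. In round $t=1,\dots,q$, a player who has seen all earlier moves chooses $v^t=(v^t_1,\dots,v^t_n)\in X^n$. Put $m=qw$ and $v_i=(v_i^1,\dots,v_i^q)\in\mathbb R^m$. We study

$$z^*=\min_{v^1}\max_{v^2}\min_{v^3}\cdots\Big(\sum_{i,j}\langle v_i,A_{ij}v_j\rangle+n\sum_i\langle v_i,D_iv_i\rangle+n\sum_i\langle b_i,v_i\rangle\Big). \tag{1}$$

The entries of $A_{ij},D_i\in\mathbb R^{m\times m}$ and $b_i\in\mathbb R^m$ lie in $[-L,L]$ and are read by queries. The case $q=w=1$ is the problem of [12] on a bounded domain.

As a two-round example, let the minimizer delete vertices of a graph, paying $nc_i$ for vertex $i$, and let the maximizer cut what remains. If $A$ is the adjacency matrix and $u,x,y\in\{0,1\}^n$, this is

$$\min_u\max_{x,y}\ \langle x,Ay\rangle-2n\sum_i(x_iy_i+u_ix_i+u_iy_i)+n\langle c,u\rangle .$$

We analyze the direct analogue of the algorithm of [12].

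> **Algorithm 1**
>
> **Input:** query access to an instance of (1), and $\epsilon,\delta\in(0,1)$.
>
> 1. Let $k$ be as in Theorem 4.3. If $n<k$, solve (1) directly.
> 2. Otherwise, draw a sequence $S$ of $k$ independent uniform indices.
> 3. Return $n^2/k^2$ times the value of the size-$k$ instance of (1) given by the data on $S$.

For fixed $q$ and $w$, it has error at most $\epsilon Ln^2$ with $k=O(\epsilon^{-2})$ if $X$ is finite, and with $k=\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ in general. Thus alternation does not change the exponent $2$, which is already needed to estimate a mean.

We also prove lower bounds against all adaptive algorithms. For large $q$, small $\epsilon$, and $\delta=1/3$, Theorems 4.3, 5.1, and 5.2 give the following.

| Setting | Indices necessary and sufficient |
|---|---|
| $X=\{\pm1\}$ and $\epsilon\le2^{-q}$ | $2^{\Theta(q)}\epsilon^{-2}$ |
| $X=[-1,1]^w$ and $w\ge\max\{q,\log(1/\epsilon)\}$ | $w^{\Theta(q)}\epsilon^{-2}$ |
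| one unknown $p_{n,A,d,b}$, any number of rounds | $2^{\Theta(1/\epsilon^2)}$ |

For the upper bound, we construct one seminorm per round, so that each move in the full problem can be imitated in the sample, and conversely, without increasing the distance between them. For the lower bounds, we show that a quadratic game with $O(r)$ rounds can compute exactly the total variation distance between two data sets in $\{0,1\}^r$. The same construction shows that a running time doubly exponential in $\tilde\Omega(q)$ is necessary under a standard assumption (Corollary 5.5).

Some gaps remain. We do not know whether the logarithmic factors for a box are needed. For constant $\epsilon$ and $w$, the exponent in our lower bound is $q/\log^2q$ rather than $q$. The bounds count indices, and Algorithm 1 reads $O(k^2m^2)$ entries.

**Related work:** Levi and Yoshida [15] improved the error guarantee of [12]. For max cut, the sample size stood at about $\epsilon^{-4}$ [2, 20] until Bender and Krauthgamer [6] and Bei and Wu [4] obtained $O(\epsilon^{-2})$. These two works, which treat one optimizer, are the closest to ours. We take from [6] the minimax argument for matching one move and the enlargement of a function class by a ghost sample. Vector contraction is used in [4].

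Lovász and Vesztergombi [16] showed that optimizing over colorings preserves estimability of graph parameters, and quantitative versions appear in [13]. We know of no earlier polynomial sample bound for (1) with $q\ge2$. Mean-field team games admit $N^{-1/2}$ approximations for $N$ agents with a fixed finite state space [10]. Here each index carries its own row of the matrix, so the number of states is unbounded.

Our round-by-round estimate resembles the layer-by-layer analysis of neural networks [3]. The game in our lower bound borrows variable elimination from sum-check and FRI [17, 5], and is a debate in the spirit of [7].

**Organization.** Section 2 fixes notation and lists the tools we cite. Section 3 constructs the seminorms and proves a sampling theorem for them. Section 4 analyzes Algorithm 1, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbol $\log$ has base two, and $C,C_0,C_1$ are absolute constants.

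In Sections 2–4 we scale so that $L=1$. Replacing $A_{ij}$ by $(A_{ij}+A_{ji}^\top)/2$ changes no objective value, so we assume $A_{ji}=A_{ij}^\top$. For $\sigma\in X^q$, put
$$g(i,\sigma)=\langle\sigma,D_i\sigma\rangle+\langle b_i,\sigma\rangle,$$
so that $|g|\le2m^2$.

For a sequence $S=(i_1,\dots,i_k)$ in $[n]$, let $z(S)$ be the value of the $q$-round game with the normalized objective

$$p_S(v)=\frac1{k^2}\sum_{a,a'\in[k]}\langle v_a,A_{i_ai_{a'}}v_{a'}\rangle+\frac1k\sum_{a\in[k]}g(i_a,v_a).$$

Algorithm 1 returns $n^2z(S)$, and $z^*=n^2z((1,\dots,n))$. If two objectives differ by at most $c$ everywhere, their values differ by at most $c$.

**Lemma 2.1.** *For $\eta\in(0,1]$, there is $X'\subseteq X$ with $|X'|\le(3/\eta)^w$ such that replacing $X$ by $X'$ changes every $z(S)$ by at most $5m^2\eta$.*

*Proof.* Partition $[-1,1]^w$ into $\lceil2/\eta\rceil^w$ cells of side at most $\eta$. Keep one point of $X$ from each cell that meets $X$, and let $R:X\to X'$ be the resulting rounding map. Since $R$ is onto, the game over $X'$ has the same value as the game over $X$ with objective $p_S(Rv)$. Finally, $|p_S(Rv)-p_S(v)|\le(4m^2+m)\eta$. ∎

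We therefore take $X$ to be finite until Theorem 4.3.

### 2.1 Positions

Let $\Omega_t=[n]\times X^t$. A *position* after round $t$ is a probability distribution on $\Omega_t$. An *extension* of a position $\mu$ on $\Omega_{t-1}$ is a position on $\Omega_t$ with marginal $\mu$. We denote the uniform distribution on $[n]$ by $\lambda$ and the empirical distribution of $S$ by $\mu_S$.

Write $\langle f,\mu\rangle=\sum_\omega f(\omega)\mu(\omega)$. For $f:\Omega_t\to\mathbb R$, define $Mf:\Omega_{t-1}\to\mathbb R$ by $(Mf)(\omega)=\max_{x\in X}f(\omega,x)$. Then

$$\max_{\mu'\text{ extends }\mu}\langle f,\mu'\rangle=\langle Mf,\mu\rangle. \tag{2}$$

### 2.2 Rademacher Averages

A *class* is a nonempty compact convex set $\mathcal F=-\mathcal F$ of functions on a finite set. It defines the seminorm $\|\mu\|_{\mathcal F}=\max_{f\in\mathcal F}\langle f,\mu\rangle$. With independent uniform signs $\xi_a$, let

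$$\tau_k(\mathcal F)=\max_{j\le k}\ \max_{\omega_1,\dots,\omega_j}\frac1{\sqrt j}\,\mathbf E\max_{f\in\mathcal F}\sum_{a\le j}\xi_af(\omega_a),\qquad \tau_\infty=\sup_k\tau_k .$$

Points $\omega_1,\dots,\omega_j$ are *$\gamma$-shattered* if there are numbers $c_a$ such that, for every sign vector $\xi$, some $f\in\mathcal F$ has $\xi_a(f(\omega_a)-c_a)\ge\gamma$ for all $a$. We use four known facts.

* **Symmetrization.** If $\hat\mu$ is the empirical distribution of $k$ independent points, not necessarily identically distributed, then $\mathbf E\|\hat\mu-\mathbf E\hat\mu\|_{\mathcal F}\le2\tau_k(\mathcal F)/\sqrt k$.
* **Vector contraction [18].** If $\phi:\mathbb R^X\to\mathbb R$ is $1$-Lipschitz in the Euclidean norm, then
$$\mathbf E\max_f\sum_a\xi_a\phi(f(\omega_a,\cdot))\le\sqrt2\,\mathbf E\max_f\sum_{a,x}\xi_{a,x}f(\omega_a,x).$$
* **Covering [1].** Let $\gamma\in(0,1]$ and $d\ge1$. Suppose a class of $[-1,1]$-valued functions on $N$ points has no $(\gamma/4)$-shattered set of size greater than $d$. Then it has a sup-norm $\gamma$-cover of size at most $\exp(Cd\ln^2(2N/\gamma))$.
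* **Dudley's inequality** (see [21]). If $Y\subseteq[-1,1]^j$ has sup-norm covering numbers $\mathcal N(\gamma)$, then for every $\alpha\in(0,1]$,
$$\mathbf E\sup_{y\in Y}\langle\xi,y\rangle\le C\Big(\alpha j+\sqrt j\int_\alpha^1\sqrt{\ln\mathcal N(\gamma)}\,d\gamma\Big).$$

## 3 Sampling Theorem and the Properties of the Round Seminorms

Let $\rho$ be a nonnegative measure on $[n]$. Define $\mathcal F_q(\rho)$ to consist of the functions on $\Omega_q$ of the form

$$f(i,\sigma)=\alpha\,g(i,\sigma)+\sum_{j\in[n]}\langle\sigma,A_{ij}y_j\rangle,\qquad|\alpha|\le1,\quad\|y_j\|_\infty\le\rho(j).$$

Going backward through the rounds, define

$$\mathcal F_{t-1}(\rho)=\mathrm{conv}\{\pm Mf:f\in\mathcal F_t(\rho)\}.$$

Each $\mathcal F_t(\rho)$ is a class, and it grows when $\rho$ grows. We write $\|\cdot\|_{t,\rho}$ for its seminorm. With $C_0$ from Lemma 3.3, set

$$\Gamma_k=5m^2\min\big\{\sqrt{8|X|},\ C_0\ln^2(2k|X|)\big\}^q .$$

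This section shows that a sample starts close to the full index set, and that this closeness can be maintained whatever moves are made.

**Theorem 3.1.** *Let $S$ consist of $k$ independent uniform indices, and let $\rho=\lambda+\mu_S$. Then*
$$\mathbf E\|\mu_S-\lambda\|_{0,\rho}\le2\Gamma_k/\sqrt k .$$
*Moreover, given positions $\mu,\nu$ on $\Omega_{t-1}$ and an extension of either one, the other can be extended so that the two extensions satisfy $\|\mu'-\nu'\|_{t,\rho}\le\|\mu-\nu\|_{t-1,\rho}$.*

The second statement is deterministic and holds for every $\rho$.

**Lemma 3.2.** *For positions $\mu,\nu$ on $\Omega_{t-1}$ and an extension $\mu'$ of $\mu$, some extension $\nu'$ of $\nu$ satisfies $\|\mu'-\nu'\|_{t,\rho}\le\|\mu-\nu\|_{t-1,\rho}$.*

*Proof.* Both $\mathcal F_t(\rho)$ and the set of extensions of $\nu$ are compact and convex. By the minimax theorem and (2),

$$\min_{\nu'}\max_{f\in\mathcal F_t(\rho)}\langle f,\mu'-\nu'\rangle=\max_f\big(\langle f,\mu'\rangle-\langle Mf,\nu\rangle\big)\le\max_f\langle Mf,\mu-\nu\rangle\le\|\mu-\nu\|_{t-1,\rho}.\qquad∎$$

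Next we bound how much one round enlarges a class. The proof of part (b) follows the covering argument of [21, 9].

**Lemma 3.3.** *There is a constant $C_0\ge3$ with the following property. For every class $\mathcal G$ on $\Omega_t$, the class $\mathcal G'=\mathrm{conv}\{\pm Mf:f\in\mathcal G\}$ satisfies*

*(a) $\tau_\infty(\mathcal G')\le\sqrt{8|X|}\,\tau_\infty(\mathcal G)$;*

*(b) $\tau_k(\mathcal G')\le C_0\ln^2(2k|X|)\,\tau_k(\mathcal G)$ for every $k$.*

*Proof.* Fix $\omega_1,\dots,\omega_j\in\Omega_{t-1}$, and put
$$R=\mathbf E\max_{f\in\mathcal G}\sum_a\xi_a(Mf)(\omega_a).$$
The maximum is nonnegative because $0\in\mathcal G$. Convex hulls do not change linear maxima, and $-\xi$ has the same distribution as $\xi$. Hence the corresponding expectation for $\mathcal G'$ is at most $2R$.

(a) The maximum of a vector's coordinates is $1$-Lipschitz. Vector contraction gives $R\le\sqrt{2j|X|}\,\tau_\infty(\mathcal G)$.

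(b) Let $j\le k$. The case $\mathcal G=\{0\}$ is trivial, so scale to $\tau_k(\mathcal G)=1$. Then $\tau_1(\mathcal G)\le1$, so all functions in $\mathcal G$ take values in $[-1,1]$. If $j\le25$, then $R\le j\le5\sqrt j$. Assume $j>25$.

If $d\le k$ points are $\gamma$-shattered by $\mathcal G$, their Rademacher sum has expected maximum at least $d\gamma$. Thus $d\gamma\le\sqrt d$. Subsets of shattered sets are shattered, so for $\gamma>k^{-1/2}$, every $\gamma$-shattered set has size at most $\gamma^{-2}$.

Apply the covering bound on $\{\omega_1,\dots,\omega_j\}\times X$. For $5/\sqrt j\le\gamma\le1$, it gives a $\gamma$-cover of $\mathcal G$ whose size has logarithm $O(\gamma^{-2}\ln^2(2k|X|))$. Since $M$ does not increase sup-norm distances, the image of this cover is a $\gamma$-cover of $M\mathcal G$ on $\omega_1,\dots,\omega_j$. Dudley's inequality with $\alpha=5/\sqrt j$ yields

$$R=O\Big(\sqrt j+\sqrt j\,\ln(2k|X|)\int_\alpha^1\frac{d\gamma}{\gamma}\Big)=O\big(\sqrt j\,\ln^2(2k|X|)\big).\qquad∎$$

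**Corollary 3.4.** *If $\rho$ has total mass at most $3$, then $\tau_k(\mathcal F_t(\rho))\le\Gamma_k$ for all $k$ and $t$.*

*Proof.* For any $N$ points $(i_a,\sigma_a)\in\Omega_q$, the expected maximum over $\mathcal F_q(\rho)$ equals

$$\mathbf E\Big|\sum_a\xi_ag(i_a,\sigma_a)\Big|+\sum_j\rho(j)\,\mathbf E\Big\|\sum_a\xi_aA_{i_aj}^\top\sigma_a\Big\|_1 .$$

Each of the $m$ coordinates of $A_{i_aj}^\top\sigma_a$ has absolute value at most $m$. By Cauchy–Schwarz, the expression is at most $(2m^2+3m^2)\sqrt N$. Thus $\tau_\infty(\mathcal F_q(\rho))\le5m^2$. Now iterate either part of Lemma 3.3. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, only the expectation bound remains. The difficulty is that the seminorm depends on $S$.

Let $S'=(i'_1,\dots,i'_k)$ be an independent copy of $S$, and put $\rho'=\lambda+\mu_S+\mu_{S'}$. By Jensen's inequality and $\rho\le\rho'$,

$$\mathbf E\|\mu_S-\lambda\|_{0,\rho}\le\mathbf E\|\mu_S-\mu_{S'}\|_{0,\rho'} .$$

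Exchanging $i_a$ with $i'_a$ preserves both $\rho'$ and the joint distribution of the samples. Hence the right-hand side equals

$$\frac1k\,\mathbf E\max_{f\in\mathcal F_0(\rho')}\sum_a\xi_a\big(f(i_a)-f(i'_a)\big).$$

Conditioning on $S,S'$ and applying Corollary 3.4 bounds this by $2\Gamma_k/\sqrt k$. ∎

## 4 Analysis of Algorithm 1

We compare problems of different sizes through a continuous game whose moves are extensions. For a position $\mu$ on $\Omega_q$, define

$$V_q(\mu)=\sum_{(i,\sigma),(j,\sigma')}\mu(i,\sigma)\mu(j,\sigma')\langle\sigma,A_{ij}\sigma'\rangle+\langle g,\mu\rangle .$$

Let $V_{t-1}(\mu)$ be the infimum of $V_t$ over the extensions of $\mu$ if $t$ is odd, and the supremum if $t$ is even.

**Lemma 4.1.** *Let $\mu,\nu$ be positions on $\Omega_t$ whose marginals on $[n]$ sum to at most $\rho$. Then $|V_t(\mu)-V_t(\nu)|\le\|\mu-\nu\|_{t,\rho}$.*

*Proof.* For $t=q$, put $y_j=\sum_{\sigma'}(\mu+\nu)(j,\sigma')\,\sigma'$, so that $\|y_j\|_\infty\le\rho(j)$. Since $A_{ji}=A_{ij}^\top$,

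$$V_q(\mu)-V_q(\nu)=\langle f,\mu-\nu\rangle,\qquad f(i,\sigma)=g(i,\sigma)+\sum_j\langle\sigma,A_{ij}y_j\rangle,$$

and $f\in\mathcal F_q(\rho)$.

Assume the claim for $t$, and let $\mu,\nu$ be positions on $\Omega_{t-1}$. Extensions keep the marginals on $[n]$. By Lemma 3.2, every value of $V_t$ reachable from one position is within $\|\mu-\nu\|_{t-1,\rho}$ of a value reachable from the other. The two infima therefore differ by at most this amount, as do the two suprema. ∎

The continuous game allows an index to be split among several moves, which can change the value. The next lemma bounds this effect.

**Lemma 4.2.** *Every sequence $S$ of $k$ indices satisfies $|z(S)-V_0(\mu_S)|\le2q\Gamma_k/\sqrt k$.*

*Proof.* Put $\rho=2\mu_S$ and $\eta=2\Gamma_k/\sqrt k$. For a history $H=(v^1,\dots,v^t)$ of the game on $S$, let $z(H)$ be the value of the remaining game. Let $\mu_H$ be the empirical distribution of the points $\omega_a=(i_a,v_a^1,\dots,v_a^t)$. We prove by backward induction that

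$$|z(H)-V_t(\mu_H)|\le(q-t)\eta .$$

At $t=q$, both quantities equal $p_S(v)$.

Let $H$ have length $t-1$. Every move $v^t$ produces an extension $\mu_{H,v^t}$ of $\mu_H$. Conversely, given an extension $\mu'$, draw the $v_a^t$ independently from the conditional distributions $\mu'(\cdot\mid\omega_a)$. Then $\mathbf E\mu_{H,v^t}=\mu'$. By symmetrization and Corollary 3.4, some outcome has $\|\mu_{H,v^t}-\mu'\|_{t,\rho}\le\eta$. For this outcome, Lemma 4.1 gives $|V_t(\mu_{H,v^t})-V_t(\mu')|\le\eta$.

Thus optimizing $V_t$ over actual moves instead of all extensions changes the optimum by at most $\eta$. The induction hypothesis accounts for the remaining $(q-t)\eta$. ∎

We can now prove the guarantee of the algorithm.

**Theorem 4.3.** *Let $X\subseteq[-1,1]^w$ be nonempty and compact, and let $\epsilon,\delta\in(0,1)$. There is*

$$k=\epsilon^{-2}\Big(\big(2qw\log(2/\epsilon)\big)^{O(q)}+O\big(m^4\log(1/\delta)\big)\Big)$$

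*such that, with probability at least $1-\delta$, the output of Algorithm 1 is within $\epsilon Ln^2$ of $z^*$. If $X$ is finite, one may instead take*

$$k=O\Big(m^4\epsilon^{-2}\big(q^2(8|X|)^q+\log(1/\delta)\big)\Big).$$

*Proof.* Assume $L=1$ and $n\ge k$. For the first statement, apply Lemma 2.1 with $\eta=\epsilon/(40m^2)$. This changes each of $z(S)$ and $z^*/n^2$ by at most $\epsilon/8$, and leaves a domain with $|X|\le(120m^2/\epsilon)^w$. In both cases it now suffices to obtain error $3\epsilon/4$ over a finite domain.

Apply Lemma 4.2 to $S$ and to $(1,\dots,n)$. Compare $V_0(\mu_S)$ with $V_0(\lambda)$ using Lemma 4.1 and Theorem 3.1. This gives

$$\mathbf E\Big|z(S)-\frac{z^*}{n^2}\Big|\le\frac{2(q+1)\Gamma_k}{\sqrt k}+\frac{2q\Gamma_n}{\sqrt n}.$$

The right-hand side is at most $\epsilon/4$ provided that

$$32q\,\Gamma_N/\sqrt N\le\epsilon\qquad\text{for all }N\ge k. \tag{3}$$

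By the first term in the definition of $\Gamma_N$, condition (3) holds when $k\ge(160qm^2)^2(8|X|)^q\epsilon^{-2}$.

To use the second term, put $y=N\epsilon^2\ge1$ and $B=\ln(2|X|/\epsilon^2)$. Then $\ln(2N|X|)=B+\ln y\le(B+8q)y^{1/(8q)}$, so

$$\Gamma_N/\sqrt N\le5m^2\big(C_0(B+8q)^2\big)^q\,\epsilon\,y^{-1/4}.$$

Hence (3) also holds when $k\epsilon^2\ge(160qm^2)^4(C_0(B+8q)^2)^{4q}$. After discretization $B=O(w\log(2m/\epsilon))$, and this threshold is $(2qw\log(2/\epsilon))^{O(q)}$.

Finally, changing one index of $S$ changes $p_S$ everywhere by at most $8m^2/k$. McDiarmid's inequality gives

$$\Pr\big[|z(S)-\mathbf Ez(S)|>\epsilon/2\big]\le2\exp\big(-\epsilon^2k/(128m^4)\big),$$

which is at most $\delta$ for the stated values of $k$. ∎

Exhaustive search solves the sampled problem in time $|X|^{qk}\mathrm{poly}(km)$. For a box, the proof shows that it suffices to search over a grid as in Lemma 2.1. In either case the running time is independent of $n$.

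## 5 Lower Bounds

In this section $\{\pm1\}^w\subseteq X\subseteq[-1,1]^w$. An *estimator* is a randomized, possibly adaptive algorithm that, for all sufficiently large $n$, approximates $z^*$ within $\epsilon Ln^2$ with probability at least $2/3$. It *inspects* an index if that index occurs in one of its queries.

**Theorem 5.1.** *There are constants $c>0$ and $q_0$ such that, for $q\ge q_0$, $w\ge1$, and $\epsilon\le c$, every estimator inspects at least*
$$(2w)^{cq/\log^2q}\,\epsilon^{-2}$$
*indices in the worst case. If $\epsilon\le2^{-q}$ or $w\ge\log^4q$, it inspects at least $(2w)^{cq}\epsilon^{-2}$ indices. Both bounds hold even if only the vectors $b_i$ are unknown.*

We say that an instance has *one unknown function* if its objective is $p_{n,A,d,b}$, applied to one of the $m$ vectors in $\mathbb R^n$ chosen during the game, plus known terms of the form (1) whose coefficients do not depend on the indices.

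**Theorem 5.2.** *For instances with one unknown function and an unrestricted number of rounds, the query complexity of estimation is $2^{\Theta(1/\epsilon^2)}$ as $\epsilon\to0$. The lower bound already holds for $w=1$ and $q=O(\epsilon^{-2}\log^2(1/\epsilon))$.*

### 5.1 A Game That Checks Consistency

In a *Boolean game*, every index has the same list of named $\pm1$ variables, each owned by Min or Max. The normalized objective is a known constant plus terms

$$\frac1n\sum_ic_iy_i,\qquad\frac1n\sum_ic_iy_iy'_i,\qquad\frac1{n^2}\sum_{i,j}c_{ij}y_iy'_j,$$

where $y,y'$ are names. The game has *weight* $\Lambda$ if all coefficients have absolute value at most $\Lambda$ and each name occurs in $O(1)$ terms.

We identify a sign $y$ with the bit $(1+y)/2$ when convenient. A block of $B$ names chosen by one player takes $O(\lceil B/w\rceil)$ rounds, with idle rounds inserted to keep the order alternating.

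**Lemma 5.3.** *A Boolean game of weight $\Lambda$ can be turned into an instance of (1) over $X$ with $L=O(\Lambda)$, whose normalized value is the same up to a known constant. Only index-independent terms are added.*

*Proof.* On the box, every partial derivative of the objective has absolute value at most $\Lambda'/n$, where $\Lambda'=O(\Lambda)$. For each scalar variable $y$, add $\Lambda'(1-y^2)/n$ if Min owns it, and subtract this term if Max owns it.

Let Min follow an optimal Boolean strategy against the signs of Max's moves. Rounding one of Max's variables $y$ changes the original objective by at most $\Lambda'(1-|y|)/n\le\Lambda'(1-y^2)/n$, which the added term offsets. Hence the new value is at most the Boolean value. Exchanging the players gives the reverse inequality. ∎

Suppose each index holds a *key* $u_i$ and a *value* $s_i$. Define

$$\mathrm{err}(s\mid u)=\min_f\frac1n\big|\{i:s_i\ne f(u_i)\}\big|,$$

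where $f$ ranges over all functions of the key. The next lemma lets Min prove that $s$ is a function of $u$. The number of variables per index can be exponentially smaller than the number of keys.

**Lemma 5.4.** *Let $h\ge2$ be a power of two, let $r,\ell\ge1$ be integers, and put $\theta=(1-2^{-\ell})^r$. Suppose earlier moves have fixed keys $u_i\in[h]^r$, written in binary, and bits $s_i$. There is a continuation with $O(r\lceil h\ell^2/w\rceil)$ rounds, weight $O(1/\theta)$, and index-independent coefficients, whose value $G(u,s)$ satisfies*

$$G(u,s)\ge\mathrm{err}(s\mid u),\qquad\text{and}\qquad G(u,s)=0\ \text{ if }\ \mathrm{err}(s\mid u)=0.$$

*Proof.* **The game.** Write $u_i=(u_i^1,\dots,u_i^r)$ and set $s_i^r=(s_i,0,\dots,0)\in\mathbb F_2^\ell$. For $j=r,r-1,\dots,1$, the players make the following moves at every index.

1. Min chooses a table $T_i^j=(T_i^j(1),\dots,T_i^j(h))\in\mathbb F_2^{h\ell}$ of $h$ words.
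2. Max chooses a matrix $H_i^j\in\mathbb F_2^{\ell\times h\ell}$.
3. Min chooses a matrix $\tilde H_i^j$ of the same shape, a word $s_i^{j-1}\in\mathbb F_2^\ell$, and gate values for a circuit that checks

$$T_i^j(u_i^j)=s_i^j\qquad\text{and}\qquad\tilde H_i^jT_i^j=s_i^{j-1}. \tag{4}$$

This circuit needs $O(h\ell^2)$ AND and NOT gates, and all fan-outs, including those of the inputs, can be kept bounded.

We assign quadratic penalties to its bits. A gate $c=ab$ receives $ab-2(a+b)c+3c$, a gate $c=1-a$ receives $(a+c-1)^2$, and the output $c$ receives $1-c$. Each penalty is zero when its requirement holds and at least one otherwise. Let $\pi_i^j$ be their sum. Min can make $\pi_i^j=0$ exactly when (4) holds.

For bit strings $y_i$, define $\mathrm{spr}(y)=n^{-2}\sum_{i,i'}\|y_i-y_{i'}\|_2^2$. The objective is

$$\frac1\theta\Big(\mathrm{spr}(s^0)+4\sum_{j=1}^r\big(\gamma_j-\mathrm{spr}(H^j)\big)\Big),\qquad\gamma_j=\frac1n\sum_i\big(\pi_i^j+\|H_i^j-\tilde H_i^j\|_2^2\big). \tag{5}$$

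Here matrices are read as bit strings, and the arithmetic is over $\mathbb R$. The objective is quadratic, and bounded fan-out ensures that each name occurs in $O(1)$ terms. The bounds on the weight and the number of rounds follow.

**A strategy for Min.** Suppose $s$ is a function of $u$. Min maintains that $s_i^j=f_j(u_i^{\le j})$ for a function $f_j$ common to all indices.

She lets $T_i^j$ list the $h$ values of $f_j(u_i^{<j},\cdot)$. After Max moves, she sets every $\tilde H_i^j$ equal to the entrywise majority of $H_1^j,\dots,H_n^j$. She then sets $s_i^{j-1}=\tilde H_i^jT_i^j$ and evaluates the gates correctly. This preserves the invariant, so every $\pi_i^j$ vanishes and $s^0$ is constant.

If an entry of $H^j$ has minority fraction $\beta\le1/2$, it contributes $\beta-2\beta(1-\beta)\le0$ to $\gamma_j-\mathrm{spr}(H^j)$. Hence $G(u,s)\le0$.

**A strategy for Max.** For arbitrary keys and values, choose $i$ uniformly, and then choose $i'$ uniformly among the indices with the same key. Define $\mathrm{dis}(s\mid u)=\Pr[s_i\ne s_{i'}]$. Within a key class whose values have distribution $p$, this probability is $1-\sum_ap_a^2$. We use four properties.

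* (i) $\mathrm{dis}(s\mid u)\ge\mathrm{err}(s\mid u)$, since $\sum_ap_a^2\le\max_ap_a$.
* (ii) Changing $s$ on a $\gamma$ fraction of the indices changes $\mathrm{dis}$ by at most $2\gamma$, since $i$ and $i'$ are both uniform.
* (iii) Merging key classes cannot decrease $\mathrm{dis}$, since $1-\sum_ap_a^2$ is concave.
* (iv) Replacing each value by a function of that value and its key cannot increase $\mathrm{dis}$.

Put $\kappa_j=\mathrm{dis}(s^j\mid u^{\le j})$. A uniformly random matrix $H$ separates two distinct tables with probability $1-2^{-\ell}$. After seeing $T^j$, Max can therefore choose a single matrix $H$ with

$$\mathrm{dis}(HT^j\mid u^{<j})\ge(1-2^{-\ell})\,\mathrm{dis}(T^j\mid u^{<j}).$$

He plays it at every index, so $\mathrm{spr}(H^j)=0$.

Whatever Min does, all but a $\gamma_j$ fraction of the indices satisfy both $T_i^j(u_i^j)=s_i^j$ and $HT_i^j=s_i^{j-1}$. By (iii), (iv), and (ii),

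$$\mathrm{dis}(T^j\mid u^{<j})\ge\mathrm{dis}(T^j\mid u^{\le j})\ge\mathrm{dis}(T^j(u^j)\mid u^{\le j})\ge\kappa_j-2\gamma_j .$$

Another use of (ii) gives $\kappa_{j-1}\ge(1-2^{-\ell})\kappa_j-4\gamma_j$. Therefore

$$\mathrm{spr}(s^0)\ge\kappa_0\ge\theta\kappa_r-4\sum_j\gamma_j .$$

Thus (5) is at least $\kappa_r$, which is at least $\mathrm{err}(s\mid u)$ by (i). ∎

### 5.2 Proof of Theorem 5.1

Give index $i$ the data $(x_i,y_i)\in[h]^r\times\{\pm1\}$. Min first chooses $(u_i,s_i)$ and pays its Hamming distance from $(x_i,y_i)$, averaged over $i$. Then the game of Lemma 5.4 is played. The distance between signs $a,a'$ is $(1-aa')/2$, so the data enter only the linear coefficients $b_i$.

The value of this game is exactly $\mathrm{err}(y\mid x)$. Min attains it by choosing $u=x$ and $s_i=f(x_i)$ for a best function $f$. Conversely, every choice satisfies

$$\mathrm{err}(y\mid x)\le\Pr_i[(u_i,s_i)\ne(x_i,y_i)]+\mathrm{err}(s\mid u).$$

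When the labels are balanced, $1-2\,\mathrm{err}(y\mid x)$ is the total variation distance between the two labeled data sets.

Lemma 5.3 gives an instance of (1) with $L=C/\theta$. We now use the standard hard distribution from distribution testing [19]. Put $N=h^r$ and $\eta=8\epsilon L$, and assume $\eta\le1$. Draw the data independently, with $x_i$ uniform, in one of two ways.

* **Case 0.** The label $y_i$ is an independent uniform sign.
* **Case 1.** First draw a uniform $f:[h]^r\to\{\pm1\}$. Then draw labels with $\mathbf E[y_i\mid x_i]=\eta f(x_i)$.

As $n\to\infty$, $\mathrm{err}(y\mid x)$ tends in probability to $1/2$ in Case 0 and to $1/2-4\epsilon L$ in Case 1. An estimator therefore distinguishes the cases with constant advantage.

Given $f$, the data are independent and identically distributed. An estimator that inspects $k$ indices can thus be simulated from $k$ independent data points, even if it is adaptive. The $\chi^2$-divergence of Case 1 from Case 0 on these points satisfies

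$$1+\chi^2=\mathbf E_{f,f'}\Big(1+\frac{\eta^2}N\sum_xf(x)f'(x)\Big)^k\le\cosh\Big(\frac{k\eta^2}N\Big)^N\le\exp\Big(\frac{k^2\eta^4}{2N}\Big).$$

Constant advantage requires $\chi^2=\Omega(1)$. We conclude that

$$k=\Omega\big(h^{r/2}\theta^2\epsilon^{-2}\big)\qquad\text{whenever }\epsilon\le\theta/(8C). \tag{6}$$

It remains to choose the parameters. Let $h$ be the least power of two that is at least $\sqrt{2w}$. The game then uses at most $C_1r(1+\ell^2/\sqrt w)$ rounds, with $C_1\ge1$. Take the largest $r$ for which this is at most $q$, and pad with idle rounds.

First take $\ell=\lceil\log(2q)\rceil$. Then $\theta\ge1-r2^{-\ell}\ge1/2$, and (6) gives $k=\Omega((2w)^{r/4}\epsilon^{-2})$ for all $\epsilon$ below an absolute constant. Here $r=\Omega(q/\log^2q)$ always, and $r=\Omega(q)$ if $w\ge\log^4q$.

If $\epsilon\le2^{-q}$, take $\ell=5$ instead. Then $r=\Omega(q)$ and $\theta^2\ge2^{-r/8}$. The condition in (6) holds for large $q$, and $k=\Omega((2w)^{r/8}\epsilon^{-2})$. Taking $q_0$ large and $c$ small absorbs the constants. ∎

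### 5.3 Proof of Theorem 5.2

**Upper bound.** For a measurable map $\iota:[0,1]\to[n]$, put

$$P_\iota(f)=\iint A_{\iota(x)\iota(y)}f(x)f(y)\,dx\,dy+\int\big(d_{\iota(x)}f(x)^2+b_{\iota(x)}f(x)\big)\,dx .$$

Theorem 3.1 of [12], applied to $A$, $d\mathbf 1^\top$, and $b\mathbf 1^\top$, gives the following for $k=2^{O(1/\epsilon^2)}$. With probability at least $2/3$, there are maps $\iota,\iota'$ with distributions $\lambda,\mu_S$ such that $|P_\iota(f)-P_{\iota'}(f)|\le\epsilon L/2$ for all measurable $f:[0,1]\to[-1,1]$.

Discretize $X$ by Lemma 2.1, with error at most $\epsilon L/4$. The game defining $V_0(\lambda)$ can be played with measurable functions $f^t:[0,1]\to X$, the position being the distribution of $(\iota,f^1,\dots,f^t)$. Every extension can be reached because Lebesgue measure has no atoms. The same holds for $V_0(\mu_S)$ with $\iota'$.

The known terms are identical in these two games, so $|V_0(\lambda)-V_0(\mu_S)|\le\epsilon L/2$. By Lemma 4.2, $n^2V_0(\mu_S)$ is a valid estimate for large $n$. It depends on $O(k^2)$ unknown entries.

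**Lower bound.** We construct a game that measures how well $A$ is explained by a partition into $2^r$ parts. High-dimensional obstructions to such partitions are known from weak regularity and graphon estimation [8, 14]. We verify a convenient one directly.

Use Lemma 5.4 with $h=2$ and $\ell=\lceil\log(2r)\rceil$. Min chooses keys $u_i\in\{0,1\}^r$, Max chooses $v\in\{\pm1\}^n$, and Min chooses $s\in\{\pm1\}^n$. The consistency game follows with its objective doubled, so the remaining value is

$$\langle v,Av\rangle/n^2-\langle s,v\rangle/n+2G(u,s).$$

For $|A_{ij}|\le1$, Lemma 5.3 gives an instance with one unknown function, $L=O(1)$, $w=1$, and $q=O(r\log^2r)$.

Changing an $\alpha$ fraction of $s$ changes $\langle s,v\rangle/n$ by at most $2\alpha$. By Lemma 5.4, Min therefore loses nothing by making $s$ a function of $u$. With expectations over a uniform index, the value is

$$\Phi=\min_u\max_v\Big(\frac{\langle v,Av\rangle}{n^2}-\mathbf E\big|\mathbf E[v\mid u]\big|\Big).$$

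Put $a=4r$ and $\beta=a^{-1/2}$. Let $A_{ij}=\sin(\beta\langle x_i,x_j\rangle)$ for points $x_i\in\{\pm1\}^a$, drawn in one of two ways.

* **Case 0.** The points are independent and uniform.
* **Case 1.** First draw a list of $2^r$ independent uniform points. Then draw each $x_i$ independently from the list.

In Case 1, Min lets $u_i$ be the list position used by index $i$. Then $A_{ij}$ depends only on $(u_i,u_j)$, so
$$\langle v,Av\rangle/n^2\le\big(\mathbf E|\mathbf E[v\mid u]|\big)^2\le\mathbf E|\mathbf E[v\mid u]| .$$
Hence $\Phi\le0$.

In Case 0, take $n$ to be a large multiple of $2^a$. With probability $1-o(1)$, changing $o(n)$ points makes their empirical distribution exactly uniform. This changes $\Phi$ by $o(1)$, so assume exact uniformity and fix any keys $u$.

The coordinates $x(1),\dots,x(a)$ of the point at a uniform index are independent. Pinsker's inequality, with mutual information $I$ measured in nats, gives

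$$\sum_{c=1}^a\mathbf E\big[\mathbf E[x(c)\mid u]^2\big]\le2\sum_{c=1}^aI(x(c);u)\le2I(x;u)\le2r .$$

Choose a coordinate $c$ whose term is at most $1/2$, and set $\bar v=(x(c)-\mathbf E[x(c)\mid u])/2$. Then $|\bar v|\le1$, $\mathbf E[\bar v\mid u]=0$, and $\mathbf E[\bar v\,x(c)]\ge1/4$.

Expand the matrix in the characters $\chi_J(x)=\prod_{e\in J}x(e)$:

$$\sin(\beta\langle x,y\rangle)=\mathrm{Im}\prod_{e=1}^a\big(\cos\beta+\mathrm i\,x(e)y(e)\sin\beta\big)=\sum_JW_J\chi_J(x)\chi_J(y).$$

For $|J|=1$ we have $W_J=\cos^{a-1}\!\beta\,\sin\beta\ge\beta/4$. Every other coefficient has absolute value at most $\beta^3$. By Bessel's inequality, for large $r$,

$$\frac{\langle\bar v,A\bar v\rangle}{n^2}=\sum_JW_J\,\mathbf E[\bar v\chi_J]^2\ge\frac\beta{64}-\beta^3\ge\frac\beta{100}.$$

Round $\bar v$ to independent signs $v_i$ with means $\bar v_i$. In expectation, the quadratic term falls by at most $1/n$. The sum of $v$ over each key class has mean zero, so $\mathbf E|\mathbf E[v\mid u]|$ has expectation at most $\sqrt{2^r/n}$. Thus $\Phi\ge\beta/100-o(1)$.

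Choose $r=\lfloor c'/\epsilon^2\rfloor$, with $c'$ small enough that $\beta/100>3\epsilon L$. An estimator then distinguishes the two cases. In Case 1, however, $k$ inspected indices carry independent uniform points unless two use the same list position. That event has probability at most $k^2/2^r$. Hence $k=\Omega(2^{r/2})=2^{\Omega(1/\epsilon^2)}$, and each query inspects at most two indices. ∎

### 5.4 Running Time

For binary variables and constant $\epsilon$, Algorithm 1 takes time $2^{2^{O(q)}}$. The consistency game shows that this is nearly optimal.

**Corollary 5.5.** *For some constant $\epsilon>0$, approximating $z^*$ within $\epsilon Ln^2$ is NP-hard with $w=1$ and $q=O(\log n\,(\log\log n)^2)$. Consequently, no estimator for this $\epsilon$ runs in time $2^{2^{o(q/\log^2q)}}\mathrm{poly}(n)$ unless every NP problem has a randomized algorithm running in time $2^{N^{o(1)}}$ on inputs of length $N$.*

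*Proof.* It is NP-hard to approximate the maximum fraction of cut edges in a graph within some additive constant [11]. For each edge $e=\{a,b\}$, write the equations $f(a)f'(e)=1$ and $f(b)f'(e)=-1$ in unknown signs. The least fraction of violated equations is half the least fraction of uncut edges.

Use one index for each equation $f(x_i)f'(x'_i)=y_i$, writing the keys with $r=O(\log n)$ bits. Min chooses $(u_i,s_i,u'_i,s'_i)$. She pays the average of $(1-y_is_is'_i)/2$ plus the average Hamming distance between $(u_i,u'_i)$ and $(x_i,x'_i)$. Then the consistency games for $(u,s)$ and $(u',s')$ are played, with $h=2$ and $\ell=\lceil\log(2r)\rceil$. Their values add because their new variables are disjoint.

Playing the true keys and an optimal assignment costs exactly the least violated fraction. Conversely, for any first move, take the functions attaining $\mathrm{err}(s\mid u)$ and $\mathrm{err}(s'\mid u')$. By a union bound and Lemma 5.4, the fraction of equations they violate is at most Min's total cost.

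Thus the value equals the least violated fraction. The game has weight $O(1)$ and $O(r\log^2r)$ rounds, and Lemma 5.3 completes the reduction. ∎
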